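# Low-Rank Preconditioning Removes Outlying Curvature at the Optimal Stochastic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching makes full-matrix preconditioning affordable. Yet the known rates of sketched methods for smooth stochastic convex optimization do not improve on accelerated SGD, which has no preconditioner. We show that a sketch of size $\tau$ can remove the largest curvature directions from the rate while keeping the optimal noise term. Our method needs $O(\tau d)$ space and time per query, and the noise only needs bounded variance. If the Hessian is bounded by an unknown matrix $L$, the error after $T\gtrsim\tau^2$ queries is $O(\operatorname{tr}(L)D^2/(\tau T^2)+\sigma D/\sqrt T)$. The objective may even be non-smooth in the removed directions. We then give a variant with a shorter burn-in. For Lipschitz objectives in dimension $d$, with $Q=\sigma D/\epsilon$, it lowers the query bound from $\tilde O(d+dQ^2)$ to $\tilde O(d+dQ+Q^2)$. Finally, we prove that $\tilde\Omega(dQ^{1/4})$ queries are necessary. This gives a negative answer to the question of Marsden, O'Carroll, Sidford and Zhang of whether $\tilde O(d+Q^2)$ queries suffice.

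## 1 Introduction

Full-matrix adaptive methods (Duchi et al., 2011) store a $d\times d$ preconditioner, which large models cannot afford. A line of work therefore replaces it by a multiple of the identity plus a sketch of rank $\tau\ll d$ (Wan and Zhang, 2022; Feinberg et al., 2023; Yang et al., 2026).

Consider a convex objective with $\nabla^2f\preceq L$, noise variance $\sigma^2$, and a minimizer of Euclidean norm at most $D$. For their method FTFSL, Yang et al. (2026, Theorem 5) state the rate

$$O\Big(\frac{\operatorname{tr}(L)D^2}{T}+\frac{\sigma D}{\sqrt T}+\frac{D\sqrt{\rho_{1:T}}}{T}\Big),$$

where $\rho_{1:T}$ is the mass that the sketch discards. This bound limits the harm done by sketching, but it shows no benefit from the sketch. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $L$. Accelerated SGD already attains $O(\lambda_1D^2/T^2+\sigma D/\sqrt T)$ with $O(d)$ memory (Lan, 2012), and $\lambda_1\le\operatorname{tr}(L)$. This leads us to ask: *can a low-rank preconditioner remove the top eigenvalues from the rate without enlarging the noise term?*

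We prove that it can. Our method, Difference-Sketched Acceleration (DSA), appends one gradient difference to its sketch at each of about $\tau$ random times. After $O(\tau^2)$ queries it attains the rate of accelerated SGD, with $\lambda_1$ replaced by any level $\lambda$ satisfying

$$\sum_i\log_+(\lambda_i/\lambda)\lesssim\tau.\tag{1}$$

For example, $\lambda\asymp\operatorname{tr}(L)/\tau$ is always allowed, and $\lambda=\lambda_{k+1}$ is allowed once $\tau\gtrsim k\log(\lambda_1/\lambda_{k+1})$. The noise term has no factor of $\tau$ or $d$, and no logarithm.

Second, we study the burn-in. A variant, Gibbs-DSA, needs only $T\gtrsim\tau$, at the price of an extra term $\tau\sigma D/T$. We also prove that for non-smooth objectives, some interaction between dimension and noise is unavoidable. This resolves Open Problem 1 of Marsden et al. (2025). Table 1 compares the upper bounds.

**Table 1.** Error after $T$ stochastic gradients, up to constants, with $\lambda$ as in (1). Our bounds hold with probability $9/10$.

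| Algorithms | Error | Space |
|---|---|---|
| Accelerated SGD (Lan, 2012) | $\lambda_1D^2/T^2+\sigma D/\sqrt T$ | $d$ |
| FTFSL (Yang et al., 2026) | $\operatorname{tr}(L)D^2/T+\sigma D/\sqrt T+D\sqrt{\rho_{1:T}}/T$ | $\tau d$ |
| **DSA** (this work), $T\gtrsim\tau^2$ | $\lambda D^2/T^2+\sigma D/\sqrt T$ | $\tau d$ |
| **Gibbs-DSA** (this work), $T\gtrsim\tau$ | $\lambda D^2/T^2+\sigma D/\sqrt T+\tau\sigma D/T$ | $\tau d$ |

**Organization.** Sections 2 and 3 cover earlier work and the assumptions. Section 4 presents the algorithms, and Section 5 the lower bound. Section 6 contains the proofs, and Section 7 lists what remains open.

## 2 Related Work

### 2.1 Adaptive Methods with Matrix Sketching

Frequent directions (Ghashami et al., 2016) has been applied to the online Newton step (Luo et al., 2016) and to AdaGrad and Shampoo (Wan and Zhang, 2022; Feinberg et al., 2023; Yang et al., 2026). These methods sketch the covariance of the gradients. Kovalev (2025) combines adaptive preconditioning with momentum under matrix smoothness. The gains in that analysis come from measuring the distance to the optimum in a non-Euclidean norm. Our gains hold for the Euclidean distance.

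### 2.2 Outlying Eigenvalues and Noisy Cutting Planes

For quadratics with exact gradients, a few large eigenvalues cost only an additive number of iterations (Axelsson and Lindskog, 1986). Liu et al. (2023) obtain spectrum-dependent gradient complexities for quadratics and for objectives with Lipschitz Hessians.

Cutting-plane methods tolerate arbitrary curvature, but each cut must be accurate. Marsden et al. (2025) obtain $\tilde O(d+dQ^2)$ queries under bounded variance, where $Q=\sigma D/\epsilon$. They obtain $\tilde O(d+Q^2)$ for isotropic noise, and ask whether this bound holds in general. Theirs is the closest earlier work on the stochastic side.

### 2.3 Techniques That We Build On

Dilating space along gradient differences goes back to Shor's $r$-algorithm (Shor, 1985). Occasional large-batch curvature updates appear in Byrd et al. (2016). We also use an extragradient probe (Korpelevich, 1976), damped momentum (Carmon et al., 2022), the log-determinant potential (Hazan et al., 2007), and the exponential-weights view of gradient methods (van der Hoeven et al., 2018).

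Our hard instance puts the chain of Nemirovski (1994) behind a wall, as Marsden et al. (2022) do for memory lower bounds. Its Bernoulli oracle resembles that of Arjevani et al. (2023).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\log_+=\max\{\log,0\}$. If $f$ is not differentiable, $\nabla f$ denotes a fixed selection of subgradients.

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le D$.

**Assumption 2 (Bounded variance).** A query at $x$ returns $\nabla f(x)+\xi$. Given the past, $\mathbb E\xi=0$, $\mathbb E\|\xi\|^2\le\sigma^2$ and $\mathbb E\,\xi\xi^\top\preceq\sigma_\circ^2I$, where $\sigma_\circ\le\sigma$.

The last condition is no restriction, since one can always take $\sigma_\circ=\sigma$.

**Assumption 3 (Few stiff directions).** There are $\lambda\ge0$, $K\ge1$ and an unknown matrix $S\succeq I$ with $\log\det S\le K$ such that, for all $x,y$,

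$$\|\nabla f(x)-\nabla f(y)\|_{S^{-1}}^2\le\lambda\langle\nabla f(x)-\nabla f(y),x-y\rangle+\sigma^2 .$$

This assumption covers two settings.

**Example 1 (Anisotropic smoothness).** Suppose $\|\nabla f(x)-\nabla f(y)\|_{L^{-1}}\le\|x-y\|_L$ for some $L\succ0$, which need not be diagonal. Let $S$ have the eigenvectors of $L$ and the eigenvalues $\max\{1,\lambda_i/\lambda\}$. Then $S^{-1}\preceq\lambda L^{-1}$, so co-coercivity gives Assumption 3. Here $\log\det S=\sum_i\log_+(\lambda_i/\lambda)\le\operatorname{tr}(L)/\lambda$.

**Example 2 (Hidden non-smooth directions).** Suppose $f$ is $G$-Lipschitz, and $\lambda$-smooth along a subspace of codimension $k$ with projector $P$. The usual proof of co-coercivity, with its gradient step taken inside that subspace, gives

$$\|P(\nabla f(x)-\nabla f(y))\|^2\le\lambda\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

Take $S=P+(1+4G^2/\sigma^2)(I-P)$. Since $\sigma$ is only an upper bound, we may assume $\sigma\ge\epsilon/D$. Then $K=O(k\log(2+GD/\epsilon))$.

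## 4 Low-Rank Preconditioned Methods for Stochastic Optimization

### 4.1 Our Main Result

We first explain the obstacle. A preconditioned method with iterate $z$ is analyzed through $\|z-x^*\|_H^2$. Adding $bb^\top$ to $H$ raises this quantity by $\langle b,z-x^*\rangle^2$. The usual bound $\|b\|^2D^2$ on this cost puts the large eigenvalues back into the rate.

We pay the cost from another source. Two gradients $g,g'$ give two linear lower bounds on the objective. Using the better one, instead of their average, gains $\frac12|\langle g-g',z-x^*\rangle|$. This gain is available in every round. If $b$ is proportional to $g-g'$ and is added only rarely, the gain covers the cost in expectation. Since additions are rare, each can also use a large batch.

Below, $c$ is a small absolute constant, and $\|g\|_*=\|g\|_{H^{-1}}$ for the current $H$.

> **Algorithm 1: Difference-Sketched Acceleration (DSA)**
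>
> **Input:** radius $D$, accuracy $\epsilon$, number of rounds $N$, sketching size $\tau$.
>
> Set $\beta=D/(c\sqrt N)$, $\gamma=2\beta^2/(\epsilon N)$ and $p=\tau/N$. Initialize $x=z=0$, $A=0$, $H=I$.
>
> For $t=1,\dots,N$:
>
> 1. Let $a>0$ solve $a^2=\gamma(A+a)$. A *sample at $u$* means $a$ times a fresh oracle answer at $(Ax+au)/(A+a)$.
> 2. Draw a sample $\hat g$ at $z$. Set $w=z-3\beta H^{-1}\hat g/\max\{\beta,\|\hat g\|_*\}$.
> 3. Draw a sample $\hat g'$ at $w$. Set $\kappa=\beta/\max\{\beta,\|\hat g\|_*,\|\hat g'\|_*\}$.
> 4. With probability $1-p$, perform a *descent round*. Let $\hat q$ be the average of a new sample at $z$ and a new sample at $w$. Set $x\leftarrow(Ax+\kappa aw)/(A+\kappa a)$, then $A\leftarrow A+\kappa a$ and $z\leftarrow z-\kappa H^{-1}\hat q$.
> 5. Otherwise, perform a *sketch round*. Let $\tilde h$ be the mean of $\lceil1/p\rceil$ new samples at $z$ minus the mean of as many at $w$. Set $b=\tilde h/\max\{\beta/\kappa,\|\tilde h\|_*\}$ and $H\leftarrow H+bb^\top$.
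>
> **Return** $x$. Stop early if more than $2\tau$ sketch rounds are called for.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Under Assumptions 1–3, if $\tau\ge CK$ and*

$$N\ge C\Big(\tau^2+D\sqrt{\frac\lambda\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}\Big),$$

*then DSA makes at most $12N$ queries and returns $x$ with $f(x)-f(x^*)\le\epsilon$ with probability at least $9/10$.*

**Remark 1.** In Example 1, with mini-batches of size $M$, the error after $T\gtrsim\tau^2$ mini-batch queries is

$$O\Big(\frac{\operatorname{tr}(L)D^2}{\tau T^2}+\frac{\sigma D}{\sqrt{MT}}\Big).$$

Compared with the bound for FTFSL, the first term is smaller by a factor $\tau T$, and the sketching error is absent. With $\tau\asymp\sqrt T$, the first term becomes $\operatorname{tr}(L)D^2/T^{5/2}$.

**Remark 2.** In high dimension, the terms $D\sqrt{\lambda/\epsilon}$ and $\sigma^2D^2/\epsilon^2$ are necessary even when $S=I$ (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016). Whenever their sum exceeds $\tau^2$, Theorem 1 is therefore optimal under Assumptions 1–3, up to an absolute constant.

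**Remark 3.** Store $H^{-1}$ as $I-WW^\top$. A sketch round appends the column $H^{-1}b/\sqrt{1+\|b\|_*^2}$ to $W$. The space and the time per query are thus $O(\tau d)$, and no SVD is needed.

### 4.2 Our Variant with a Shorter Burn-in

The term $\tau^2$ appears because DSA pays for a quadratic penalty with a gain that is only an absolute value. We can instead store the absolute value itself.

Gibbs-DSA keeps a convex function $U$, initially $U(u)=\frac12\|u\|^2$. Let $s^2=160\beta^2/p$, and let $P_U$ have density proportional to $e^{-U/s^2}$. The method runs Algorithm 1 with

$$z=\operatorname{mean}(P_U),\qquad H^{-1}=\operatorname{Cov}(P_U)/s^2 .$$

In place of the updates of $z$ and $H$:

- a descent round adds $\kappa\langle\hat q,u-z\rangle$ to $U(u)$;
- a sketch round adds $s|\langle b,u-z\rangle|$ to $U(u)$.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Under Assumptions 1–3, if $\tau\ge CK$ and*

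$$N\ge C\Big(\tau+\frac{\tau\sigma_\circ D}{\epsilon}+D\sqrt{\frac\lambda\epsilon}+\frac{\sigma^2D^2}{\epsilon^2}\Big),$$

*then Gibbs-DSA makes at most $12N$ queries and returns $x$ with $f(x)-f(x^*)\le\epsilon$ with probability at least $9/10$.*

**Remark 4.** The function $U$ is described by $O(\tau d)$ numbers, and $P_U$ is Gaussian outside a subspace of dimension at most $2\tau$. Like the center-of-gravity method, Gibbs-DSA uses exact moments of a log-concave density. We claim a query bound for it, and no running time.

**Remark 5.** If the noise is spread out, so that $\sigma_\circ^2\le\sigma^2/\tau$, then the second term is dominated by the first and the last. In Example 1 with $\tau\asymp T$, the error is then $O(\operatorname{tr}(L)D^2/T^3+\sigma D/\sqrt T)$.

### 4.3 Application to Lipschitz Objectives

Applying Theorem 2 to Example 2 with $k=d$ and $\lambda=0$ gives the following.

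**Corollary 1.** *Let $f$ be $G$-Lipschitz and let $Q=\sigma D/\epsilon$. Under Assumptions 1 and 2, an $\epsilon$-optimal point can be found with probability at least $9/10$ using*

$$O\big(d(1+Q)\log(2+GD/\epsilon)+Q^2\big)$$

*queries.*

This removes the factor $d$ from the $Q^2$ term of Marsden et al. (2025, Corollary 4). It attains the bound $\tilde O(d+Q^2)$ that they ask for whenever $Q\ge d$.

## 5 A Lower Bound on the Burn-in

For smaller $Q$, that bound can fail.

**Theorem 3.** *Let $d$ be sufficiently large and let $\log d\le Q\le d/\log d$. There are $\epsilon\ge1/d$ and $\sigma\le Q\epsilon$ such that the following holds with $D=1$. Consider all differentiable $d^2$-Lipschitz objectives and all oracles satisfying Assumptions 1 and 2. Every randomized algorithm that finds an $\epsilon$-optimal point with probability at least $1/2$ on each such instance needs*

$$\Omega\big(dQ^{1/4}/(\log d)^{9/8}\big)$$

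*queries.*

**Remark 6.** At $Q=\sqrt d$ the lower bound is $\tilde\Omega(d^{9/8})$, whereas $d+Q^2=2d$. So Open Problem 1 of Marsden et al. (2025) has a negative answer.

The instances satisfy Assumption 3 with $\lambda=0$ and $K=O(d\log d)$. Taking $Q$ slightly below $d^{4/7}$ shows that no algorithm can replace $\tau^2$ in Theorem 1 by a power of $\tau$ smaller than $8/7$.

## 6 Analysis

### 6.1 Supporting Lemmas

This subsection applies to both algorithms. Constants in $O(\cdot)$ are absolute and do not depend on $c\le1$. We choose $c$ small first, and then $C$ large.

We analyze the process without early stopping. By Chebyshev's inequality, it has more than $2\tau$ sketch rounds with probability at most $1/\tau$. With early stopping, the number of queries is at most $4N+4\tau\lceil N/\tau\rceil\le12N$.

**Normalization.** Replacing $f$ by $f(\beta\,\cdot)/\beta^2$ rescales the iterates and preserves the hypotheses. So we assume $\beta=1$, which gives $D^2=c^2N$ and $\gamma=2/(\epsilon N)$.

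The equation for $a$ implies

$$\sqrt\gamma/2\le\sqrt{A+a}-\sqrt A\le\sqrt\gamma.\tag{2}$$

Hence $a=\sqrt{\gamma(A+a)}\le\gamma N$ in every round. The noise levels of a sample are therefore at most $\nu=\gamma N\sigma$ and $\nu_\circ=\gamma N\sigma_\circ$. We have $\nu=2\sigma D/(c\epsilon\sqrt N)$ and $\gamma\lambda=2\lambda D^2/(c^2\epsilon N^2)$. For large $C$, the hypotheses of either theorem give

$$\nu\le c,\qquad\gamma\lambda\le c^2,\qquad K\le c^2\tau,\qquad p\le1/2560.\tag{3}$$

**One round.** Write $\Delta=f-f(x^*)$ and define the convex function

$$\phi(u)=(A+a)\,\Delta\Big(\frac{Ax+au}{A+a}\Big)-A\Delta(x).$$

By convexity, $\phi(x^*)\le0$. A sample at $u$ has mean $\nabla\phi(u)$. Put

$$g=\nabla\phi(z),\quad g'=\nabla\phi(w),\quad h=g-g',\quad v=z-w,\quad e=z-x^*,$$

$$X=\kappa|\langle h,e\rangle|,\qquad J=\mathbf 1\{\kappa<1\}.$$

For the analysis, we draw both $\hat q$ and $\tilde h$ in every round, independently of the coin that selects the type of round. Thus $b$ is always defined, and $\|b\|_*=\min\{1,\kappa\|\tilde h\|_*\}$. Write

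$$\hat g=g+\xi_1,\quad\hat g'=g'+\xi_2,\quad\hat q=\tfrac12(g+g')+\xi_3,\quad\tilde h=h+\xi_4.$$

Let $\mathbb E_t$ denote expectation given the state at the start of round $t$. The vectors $\xi_3,\xi_4$ are centered given $\hat g,\hat g'$, and

$$\mathbb E_t\|\xi_i\|^2\le2c^2,\qquad\mathbb E_t\langle\xi_4,e\rangle^2\le2p\nu_\circ^2\|e\|^2.\tag{4}$$

Since $b$ is $\tilde h$ times a number in $[0,\kappa]$,

$$|\langle b,e\rangle|\le X+|\langle\xi_4,e\rangle|.\tag{5}$$

Both algorithms have $H\succeq I$, so $\|\cdot\|_*\le\|\cdot\|$. For Gibbs-DSA this is verified in Section 6.3.

**Lemma 1.** $\mathbb E_t\|b\|_{S^{-1}}^2=O(c^2)$.

*Proof.* The two query points differ by $av/(A+a)$. So Assumption 3 gives $\|h\|_{S^{-1}}^2\le\gamma\lambda\langle h,v\rangle+\nu^2$.

We have $\|v\|_H\le3$ and $\kappa\|h\|_*\le2+\|\xi_1\|+\|\xi_2\|$. Therefore

$$\|b\|_{S^{-1}}^2\le2\kappa^2\|h\|_{S^{-1}}^2+2\|\xi_4\|^2\le6\gamma\lambda\,(2+\|\xi_1\|+\|\xi_2\|)+2\nu^2+2\|\xi_4\|^2.$$

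Now apply (3) and (4). ∎

Each proof uses a potential $\Phi=A\Delta(x)+\Psi$ with $\Psi\ge0$. Let $\Phi_t$ be its value at the start of round $t$.

**Lemma 2.** *Suppose a descent round changes $\Psi$ by $-\kappa\langle\hat q,e\rangle+\Lambda(\kappa\hat q)$. Suppose also that $\Lambda$ is convex, that $\Lambda(y)\le\frac12\|y\|^2$ for all $y$, and that $\Lambda(y)\le\|y\|_*^2$ when $\|y\|_*\le2$. Then*

$$\mathbb E_t[\Phi_{t+1}-\Phi_t\mid\text{descent}]\le\mathbb E_t\big[-X/2-J+16\|b\|_*\big]+O(c).$$

*Proof.* The updated values $A_+,x_+$ satisfy

$$A_+x_+=(1-\kappa)Ax+\kappa(A+a)\,\frac{Ax+aw}{A+a}.$$

The two weights sum to $A_+$. So convexity gives $A_+\Delta(x_+)-A\Delta(x)\le\kappa\phi(w)$.

Using $\phi(x^*)\le0$, we bound $\phi(w)$ in two ways:

$$\phi(w)\le\langle g',w-x^*\rangle=\langle g',e\rangle-\langle g',v\rangle,$$

$$\phi(w)\le\phi(z)-\langle g',v\rangle\le\langle g,e\rangle-\langle g',v\rangle.$$

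The smaller of the two bounds yields

$$\kappa\phi(w)\le\tfrac\kappa2\langle g+g',e\rangle-X/2-\kappa\langle g',v\rangle.$$

The first term cancels $-\kappa\langle\hat q,e\rangle$ in expectation. It remains to bound $\Lambda(\kappa\hat q)-\kappa\langle g',v\rangle$.

Let $\omega=\kappa\|\hat g\|_*\le1$ and $\chi=\kappa\|\hat g-\hat g'\|_*\le2$. Split $\kappa\hat q=y_1+y_2$ with $y_1=\kappa(\hat g+\hat g')/2$. Then $\|y_1\|_*\le\min\{1,\omega+\chi/2\}$ and $\mathbb E_t\|y_2\|^2=O(c^2)$. By convexity of $\Lambda$,

$$\Lambda(\kappa\hat q)\le\tfrac12\Lambda(2y_1)+\tfrac12\Lambda(2y_2)\le2\omega^2+3\chi+\|y_2\|^2.$$

Next, $\kappa\langle\hat g,v\rangle=3\omega\min\{1,\|\hat g\|_*\}\ge3\omega^2$. Since $\|v\|_H\le3$,

$$\kappa\langle g',v\rangle\ge3\omega^2-3\chi-3\|\xi_2\|.$$

If $\kappa<1$, then $\kappa\|\hat g\|_*$ or $\kappa\|\hat g'\|_*$ equals $1$, so $\omega\ge1-\chi$. In all cases, $\omega^2\ge J-2\chi$. Combining these bounds,

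$$\Lambda(\kappa\hat q)-\kappa\langle g',v\rangle\le-J+8\chi+3\|\xi_2\|+\|y_2\|^2.$$

Finally,

$$\chi\le2\min\{1,\chi\}\le2\big(\|b\|_*+\|\xi_1\|+\|\xi_2\|+\|\xi_4\|\big).$$

Taking expectations and using (4) completes the proof. ∎

**Lemma 3.** *Suppose $\Phi_1=O(c)N$, and that whenever $\Phi_t\le N/2$,*

$$\mathbb E_t[\Phi_{t+1}-\Phi_t+J_t/2]\le r_t,$$

*where $r_t\ge0$ and $\mathbb E\sum_{t\le N}r_t=O(c)N$. Then the output is $\epsilon$-optimal with probability $1-O(c)$.*

*Proof.* Let $t_*$ be the first $t\le N$ with $\Phi_t>N/2$, or $N+1$ if there is none. Summing the hypothesis shows that the nonnegative variable

$$Y=\Phi_{t_*}+\tfrac12\sum_{t<t_*}J_t$$

has mean $O(c)N$. So with probability $1-O(c)$, we have $Y\le N/8$ and there are at most $2\tau\le N/4$ sketch rounds.

On this event, $t_*=N+1$ and $\sum_tJ_t\le N/4$. At least $N/2$ rounds are therefore descent rounds with $\kappa=1$. By (2), the final $A$ is at least $\gamma N^2/16$. Hence

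$$\Delta(x)\le\frac{\Phi_{N+1}}{A}\le\frac{2}{\gamma N}=\epsilon.\qquad∎$$

### 6.2 Proof of Theorem 1

Take $\Psi=\frac12\|z-x^*\|_H^2$, so that $\Phi_1\le c^2N/2$. Lemma 2 applies with $\Lambda(y)=\frac12\|y\|_*^2$.

**Cost of a sketch round.** Suppose $\Phi_t\le N/2$. Then $\|e\|\le\|e\|_H\le\sqrt N$, and so $|\langle b,e\rangle|\le\sqrt N$. By (5), a sketch round raises $\Phi$ by

$$\tfrac12\langle b,e\rangle^2\le\tfrac12\big(\min\{\sqrt N,X\}+|\langle\xi_4,e\rangle|\big)^2\le\sqrt N\,X+\langle\xi_4,e\rangle^2.$$

For large $C$ we have $N\ge16\tau^2$, that is, $p\sqrt N\le1/4$. By (4), the expected contribution of the sketch round is at most

$$\tfrac14\mathbb E_tX+2p^2N\nu_\circ^2\le\tfrac14\mathbb E_tX+c^2.$$

We add the bound of Lemma 2 with weight $1-p\ge1/2$. The resulting coefficient of $X$ is nonpositive, so

$$\mathbb E_t[\Phi_{t+1}-\Phi_t+J_t/2]\le16\,\mathbb E_t\|b_t\|_*+O(c).\tag{6}$$

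**Size of the columns.** Let $\mathcal S$ be the set of sketch rounds, and let $H_{N+1}$ be the final matrix. Since $\|b_t\|_*\le1$,

$$\log\det H_{N+1}=\sum_{t\in\mathcal S}\log(1+\|b_t\|_*^2)\ge\tfrac12\sum_{t\in\mathcal S}\|b_t\|_*^2.$$

On the other hand, $\log u\le u-1$ and $\operatorname{tr}(S^{-1})\le d$ give

$$\log\det H_{N+1}\le\log\det S+\operatorname{tr}(S^{-1}H_{N+1})-d\le K+\sum_{t\in\mathcal S}\|b_t\|_{S^{-1}}^2.$$

The coin of round $t$ is independent of $b_t$ and of the current state. Taking expectations and applying Lemma 1,

$$\mathbb E\sum_{t\le N}\|b_t\|_*^2\le2K/p+O(c^2)N=O(c^2)N.$$

By Cauchy–Schwarz, $\mathbb E\sum_t\|b_t\|_*=O(c)N$. So (6) satisfies the hypothesis of Lemma 3, and a small enough $c$ gives the theorem. ∎

### 6.3 Proof of Theorem 2

We use two standard facts.

- **(F1)** If $U-\frac12\|\cdot\|^2$ is convex, then $\operatorname{Cov}(P_U)\preceq s^2I$ (Brascamp and Lieb, 1976).
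- **(F2)** Linear images of log-concave distributions are log-concave. A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|Z|>u)\le e^{1-u}$ (Lovász and Vempala, 2007, Section 5).

Fact (F1) gives $H\succeq I$. Fact (F2) gives

$$\log\mathbb Ee^{\theta Z}\le\theta^2\quad(|\theta|\le1/8),\qquad\log\mathbb Ee^{-\theta|Z|}\le-\theta/10\quad(0\le\theta\le1).\tag{7}$$

For the first bound, expand the exponential and use $\mathbb E|Z|^j\le3\,j!$ for $j\ge3$. For the second, use $\Pr(|Z|\ge1/4)\ge1/2$ and $1-e^{-\theta/4}\ge\theta/5$.

**The potential.** Let $P^*=\mathcal N(x^*,s^2S^{-1})$ and $\Psi=s^2\,\mathrm{KL}(P^*\|P_U)$. The formula for the divergence between two Gaussians gives

$$\Phi_1\le\tfrac12D^2+\tfrac12s^2K=O(c^2)N.$$

Adding a function $V$ to $U$ changes $\Psi$ by exactly

$$\mathbb E_{P^*}V+s^2\log\mathbb E_{P_U}\exp(-V/s^2).\tag{8}$$

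**Descent rounds.** For $V(u)=\langle y,u-z\rangle$, expression (8) equals $-\langle y,e\rangle+\Lambda(y)$, where

$$\Lambda(y)=s^2\log\mathbb E_{u\sim P_U}\exp\big(-\langle y,u-z\rangle/s^2\big).$$

This function is convex, and both it and its gradient vanish at $0$. Its Hessian is the covariance of a linear tilt of $P_U$, divided by $s^2$. So (F1) gives $\Lambda(y)\le\frac12\|y\|^2$.

The exponent is centered and has standard deviation $\|y\|_*/s$, and $s\ge640$. So (7) gives $\Lambda(y)\le\|y\|_*^2$ when $\|y\|_*\le2$. Thus Lemma 2 applies.

The divergence stays nonnegative after any tilt. Taking $y=e$ therefore shows $\frac12\|e\|^2\le\Psi$. In particular, $\Phi_t\le N/2$ implies $\|e\|\le\sqrt N$.

**Sketch rounds.** Now let $V(u)=s|\langle b,u-z\rangle|$. We have

$$\mathbb E_{P^*}V\le s|\langle b,e\rangle|+s^2\|b\|_{S^{-1}}.$$

Under $P_U$, the variable $\langle b,u-z\rangle/s$ is centered with standard deviation $\|b\|_*\le1$. By (7), the second term of (8) is at most $-s^2\|b\|_*/10$.

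We have $ps^2=160$ and $ps\le1/4$. By (4), (5) and Lemma 1, the expected contribution of a sketch round is at most

$$\tfrac14\mathbb E_tX+ps\,\nu_\circ\sqrt{2pN}+O(c)-16\,\mathbb E_t\|b\|_*.$$

The second term equals

$$\sqrt{320}\,\frac{\nu_\circ\tau}{\sqrt N}=\sqrt{320}\,\frac{2\tau\sigma_\circ D}{c\,\epsilon N},$$

which is at most $c$ for large $C$. Adding the bound of Lemma 2 with weight $1-p$ gives

$$\mathbb E_t[\Phi_{t+1}-\Phi_t+J_t/2]\le O(c).$$

Lemma 3 completes the proof. ∎

### 6.4 Proof of Theorem 3

A chain of hidden vectors forces the algorithm to visit $m$ robustly independent points. At each one, it must predict a product with a random matrix whose rows are hidden by the noise. Throughout, $o(1)$ refers to $d\to\infty$.

**Parameters.** Let $C_1$ be a large constant, and let $C_2$ be large relative to $C_1$. Set

$$m=\Big\lfloor\Big(\frac{Q}{C_2\sqrt{\log d}}\Big)^{1/4}\Big\rfloor,\qquad r=\lceil C_1m^4\log d\rceil,\qquad n=d-r.$$

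For large $d$ we have $m\ge2$ and $n\ge d/2$. Also set

$$\theta=\frac1{8\sqrt m},\quad\epsilon=\frac\theta4,\quad\alpha=\frac\theta{4m},\quad\delta=120m,\quad R=4\delta\sqrt{rn},\quad T=\Big\lfloor\frac{md}{40\log d}\Big\rfloor.$$

Consider an algorithm that makes fewer than $T$ queries. We pad its run and count its output as query number $T$.

**The instance.** Draw independent vectors $v_1,\dots,v_m\sim\mathcal N(0,I_r/r)$ and $a_1,\dots,a_n\sim\mathcal N(0,\delta^2I_r)$. On $(x,y)\in\mathbb R^r\times\mathbb R^n$, consider the following pieces:

- the floor, $-\theta$;
- the ball piece, $4\|x\|-4$;
- the chain pieces, $\langle v_j,x\rangle-j\alpha$ for $j\le m$;
- the wall pieces, $\pm(Ry_i-\langle a_i,x\rangle)-2\theta$ for $i\le n$.

Add to each piece an independent offset, uniform on $[0,\alpha/9]$, and let $f$ be their maximum. The *label* of a query is the maximizing piece, with ties broken in a fixed order.

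The oracle returns the gradient of that piece, with one exception. For a wall piece, it multiplies the $x$-part by $m\iota_t$, where the coins $\iota_t\sim\mathrm{Bernoulli}(1/m)$ are independent. This oracle is unbiased.

**Validity.** By Gaussian concentration, the following event $\mathcal V$ has probability $1-o(1)$:

$$|\langle v_i,v_j\rangle-\mathbf 1\{i=j\}|\le\frac1{2m}\ \text{ for all }i,j,\qquad\|a_i\|\le2\delta\sqrt r\ \text{ for all }i.$$

On $\mathcal V$, the function is $d^2$-Lipschitz. The variance is at most $\sigma^2:=4m\delta^2r=O(C_1m^7\log d)$. Hence $\sigma/\epsilon=O(m^4\sqrt{C_1\log d})$, which is at most $Q$ for large $C_2$.

Let $x^*=-\sum_jv_j/(2\sqrt m)$ and $y_i^*=\langle a_i,x^*\rangle/R$. On $\mathcal V$,

$$\|x^*\|^2\le3/8,\qquad\|y^*\|\le1/2,\qquad\langle v_j,x^*\rangle\le-2\theta.$$

The floor is thus the unique maximal piece at $(x^*,y^*)$. So this point is a minimizer, and it has norm at most $1$.

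On $\mathcal V$, every chain piece is at most $2\|x\|$. Comparison with the ball piece shows that a query with a chain label has $\|x\|\le2$.

**Step 1: success requires robustly independent queries.** For $0\le j<m$, let *run $j$* be the execution in which the chain pieces after $j$ are deleted and all other randomness is kept. Its queries are independent of $v_{j+1},\dots,v_m$. The true run makes the same queries up to and including the first one labeled by a chain piece after $j$.

Let $\mathcal G$ be the following event. For all $j<i$ and every set of at most $m$ queries of run $j$, the projection of $v_i$ onto the span of their $x$-parts has norm at most $\alpha/8$. A chi-square bound gives

$$\Pr(\mathcal G^c)\le m^2\,T^m\,2^{m/2}\exp(-r\alpha^2/256).$$

This is $o(1)$ for large $C_1$, because $\alpha^{-2}=1024m^3$ and $T\le d^2$.

Assume $\mathcal V\cap\mathcal G$. If chain piece $m$ never occurs as a label, the output belongs to run $m-1$. Then either $\|x\|>2$, or chain piece $m$ is at least $-\alpha/4-m\alpha$ there. In both cases $f\ge-\theta/2$, so the error exceeds $\epsilon$.

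Success therefore requires label $m$. Let $t_j$ be the first time whose label is a chain piece of index at least $j$. The query at $t_j$ belongs to run $j-1$. So $|\langle v_i,x_{t_j}\rangle|\le\alpha/4$ for all $i\ge j$.

It follows that the label at $t_j$ is exactly $j$, and that $f\le0$ there. Hence $t_1<\dots<t_m$, and the wall pieces give

$$|Ry_{t_j,i}-\langle a_i,x_{t_j}\rangle|\le2\theta\qquad\text{for all }i\le n,\ j\le m.\tag{9}$$

At time $t_{j+1}$, piece $j+1$ is at least piece $j$. Therefore

$$\langle v_j,x_{t_{j+1}}\rangle\le\alpha\big(\tfrac14+\tfrac19-1\big).$$

The queries at $t_1,\dots,t_j$ all belong to run $j-1$. By $\mathcal G$, the component of $x_{t_{j+1}}$ in the span of $x_{t_1},\dots,x_{t_j}$ contributes at most $\alpha/4$ in absolute value to this inner product. The orthogonal component thus contributes at least $\alpha/3$ in absolute value. Since $\|v_j\|\le2$,

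$$\operatorname{dist}\big(x_{t_{j+1}},\operatorname{span}(x_{t_1},\dots,x_{t_j})\big)\ge\alpha/6\qquad(1\le j<m).\tag{10}$$

**Step 2: such queries are unlikely.** We bound the probability that (9) and (10) both hold, without conditioning on $\mathcal V$ or $\mathcal G$.

By Markov's inequality, $\sum_t\iota_t\le n/2$ with probability $1-o(1)$. Fix such coins, the vectors $v_j$, and the algorithm's internal randomness.

There are at most $(3d)^T$ label sequences. Fix one. It determines the times $t_j$ and the set of rows $a_i$ that the oracle reveals, which has size at most $n/2$. Simulate the algorithm with the answers prescribed by these labels. The simulated queries depend on the rows only through the revealed ones. They equal the true queries whenever the true run has this label sequence.

Condition on the revealed rows, and suppose that the simulated queries satisfy (10). Take an unrevealed row $a_i$. Given its inner products with $x_{t_1},\dots,x_{t_j}$, its inner product with $x_{t_{j+1}}$ is Gaussian with standard deviation at least $\delta\alpha/6$. It lands in the interval required by (9) with probability at most

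$$\frac{4\theta}{\sqrt{2\pi}\,\delta\alpha/6}=\frac{4}{5\sqrt{2\pi}}<\exp(-1).$$

There are at least $n/2$ unrevealed rows, and they are independent. A union bound over label sequences bounds the probability of (9) and (10) by

$$(3d)^T\exp\big(-(m-1)n/2\big)\le\exp(md/20-md/8)=o(1).$$

Together with Step 1, this shows that the algorithm succeeds with probability $o(1)$.

**Step 3: differentiability.** For each fixed label sequence, the simulated queries do not depend on the offsets. So almost surely no query of the true run has a tie between pieces.

Replace the maximum of the pieces $f_\ell$ by $\mathbb E\max_\ell(f_\ell+\eta Z_\ell)$, where the $Z_\ell$ are independent and uniform on $[-1,1]$. For small $\eta$, the new function is convex and differentiable. The kink of the ball piece does not matter, since it lies far below the floor. The new function is at least $f$, and it agrees with $f$ wherever the top piece leads by more than $2\eta$. In particular, it keeps the minimizer $(x^*,y^*)$ and the minimum value.

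Its gradient is a convex combination of the gradients of the pieces. Let the oracle multiply the $x$-part of the wall contribution by $m\iota_t$, as before. The Lipschitz and variance bounds are unchanged. As $\eta\to0$, the probability that the run changes tends to $0$.

Hence some valid differentiable instance has success probability below $1/2$. Since $T=\Omega(dQ^{1/4}/(\log d)^{9/8})$, the theorem follows. ∎

## 7 Conclusion and Future Work

We showed that a sketch of gradient differences removes outlying curvature from the accelerated stochastic rate. The method uses the same order of space and time as existing sketched methods, and it keeps the optimal noise term. We also showed that for Lipschitz objectives, the costs of dimension and noise do not simply add.

Three questions remain open. First, the interaction term lies between $dQ^{1/4}$ and $dQ$, and we have not determined its exponent. Second, our hard instances have no polynomial bound on their smoothness, so a shorter burn-in may be possible when such a bound holds. Third, our results treat a matrix parameter as a vector, and we do not know whether one-sided sketches admit a similar guarantee.
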